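# Exact Sparsity and Its Error Law for Automatic Relevance Determination in Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic relevance determination (ARD) fits a mixture with too many components and maximizes the variational lower bound over the weights. We study its global maximizers for data from a fixed finite Gaussian mixture with unknown means and covariances, in a fixed dimension $d$. For a class of priors containing the Normal–Wishart prior, the redundant weights are almost surely exactly zero for all large sample sizes $N$. No penalty, threshold or bound on the number of candidates is needed. For the Normal–Wishart prior with $\nu$ degrees of freedom and at least one spare candidate, the probability of a wrong number of components is asymptotic to $C(\ln N)^{-(\nu-d+3)/2}$, and we identify $C$. An $\ell_0$ penalty of size $\lambda\le(\ln N)^{o(1)}$ per component multiplies this probability by $e^{-\lambda}$. In contrast, the exact marginal likelihood, which ARD is meant to approximate, errs with probability bounded away from zero.

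## 1 Introduction

A mixture model is interpreted through its components, so their number matters. This number is hard to estimate, because a redundant component can always fit some of the noise.

The classical remedy is a penalty that grows with the sample size $N$ [7]. For location mixtures with bounded means, Gassiat and van Handel [5] showed that almost sure consistency needs a penalty of order $\ln\ln N$. A Bayesian remedy is a Dirichlet prior on the weights, which can make redundant weights small [12]. Its variational Bayes (VB) version is studied in [15, 3]. Wang and Yang [14] proved that comparing VB lower bounds across orders is consistent in probability, and Pham, Le and Ho [10] derived limit laws for the fit. Both assume a compact parameter set and a bounded number of candidates. In that setting no weight vanishes, and each spare component lowers the bound by a multiple of $\ln N$.

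Corduneanu and Bishop [4] proposed a simpler method, ARD, which maximizes the VB bound over the weights themselves. They observed that redundant components disappear. Phan and Idé [11] pointed out that this sparsity has no mathematical guarantee. They regarded it as a numerical effect and added an $\ell_0$ penalty to enforce it. The results above do not settle the matter. In ARD, a spare component of small weight changes the objective arbitrarily little, so there is no gap of order $\ln N$ to exploit.

We settle it for global maximizers and data from a fixed finite Gaussian mixture, under the conditions on the prior in Section 2.

- ARD is exactly sparse and almost surely consistent, with unrestricted means, covariances and number of candidates. A sufficiently small $\ell_0$ term of the kind used in [11] eventually leaves the maximizers unchanged (Theorem 4.1).
- For the Normal–Wishart prior we find the exact asymptotics of the error probability. It decays only as a power of $\ln N$, it is caused by single outlying samples, and a slowly growing $\ell_0$ penalty reduces it by an explicit factor (Theorem 5.1).
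- Maximizing the exact marginal likelihood over the weights is inconsistent, even with a constant $\ell_0$ penalty (Theorem 6.1).

Thus the approximation is what makes ARD work. MacKay [8] observed that pruning can be a side effect of variational approximation. The closest precedent we know for the error law is the work of Battey, McCullagh and Xiang [1] on the estimated weight of a known heavy-tailed component added to a known Gaussian.

## 2 Background: ARD for Gaussian mixture models

Let $\phi_\theta$ be the Gaussian density on $\mathbb R^d$ with mean and precision $\theta=(\mu,\Lambda)$. Write $P_\theta$ for its law and $p=d(d+3)/2$ for the dimension of $\theta$. The samples $x_1,x_2,\dots$ are independent with density
$$f_0=\sum_{j=1}^{K_0}\pi_j^0\phi_{\theta_j^0},$$
where the $\pi_j^0$ are positive and the $\theta_j^0$ are distinct.

The fitted model has $K\ge K_0$ components, whose parameters have independent priors $\Pi$. The finite number $K$ may depend on $N$ in any way. As in [11, Section 2], VB approximates the posterior by a product of a law for the labels and a law for the parameters. The best law for the parameters is a product of factors $q_k$, and the labels can be optimized in closed form [2, Section 10.2]. The lower bound becomes
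$$\mathcal L(\xi)=\sum_{i=1}^N\ln G(x_i)-\sum_kD_k,\qquad G=\sum_k\pi_kg_k,\tag{2.1}$$
where $g_k(x)=\exp\langle\ln\phi_\theta(x)\rangle_{q_k}$, $D_k=\mathrm{KL}(q_k\|\Pi)<\infty$, and $\langle\cdot\rangle_q$ is expectation under $q$. We call $\xi=(\pi_k,q_k)_k$ a *state*. Components of weight zero keep $q_k=\Pi$ and are ignored.

ARD maximizes (2.1). The weight update of [11] is a coordinate ascent step for
$$\mathcal L(\xi)-N\tau\,|\{k:\pi_k>\epsilon\}|,\qquad \tau,\epsilon\ge0.\tag{2.2}$$

We assume the following throughout.

- **(A1)** $\Pi$ has a positive continuous density, and $\ln\det\Lambda$ has a bounded density under $\Pi$.
- **(A2)** $\langle e^{a\omega}\rangle_\Pi<\infty$ for some $a>0$, where $\omega(\theta)=\operatorname{tr}\Lambda+(\mu^\top\Lambda\mu)^{1/2}$.
- **(A3)** For some $\alpha>0$, the smallest eigenvalue satisfies $\Pi\{\mathrm{eig}_{\min}\Lambda\le y\}\le Cy^{\alpha/2}$ for all $y>0$.

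The Normal–Wishart prior takes $\Lambda\sim\mathcal W(W_0,\nu)$ with $\nu>d-1$, and $\mu\mid\Lambda\sim\mathcal N(\mu_0,(\beta\Lambda)^{-1})$. It satisfies (A1)–(A3) with $\alpha=\nu-d+1$. Indeed, $\det\Lambda$ is a multiple of a product of independent $\chi^2$ variables, and each diagonal entry of $\Lambda^{-1}$ is a multiple of $1/\chi^2_{\nu-d+1}$. The conditions also hold for independent Gaussian and Wishart priors.

Maximizers of (2.2) exist. After the $q_k$ are optimized, the objective is upper semicontinuous in the weights and label probabilities, which range over a compact set.

Below, $c$ and $C$ are positive constants that depend only on $f_0$ and $\Pi$ unless stated otherwise. We often use the Donsker–Varadhan inequality
$$\langle h\rangle_q\le\mathrm{KL}(q\|\Pi)+\ln\langle e^h\rangle_\Pi.\tag{2.3}$$
We also need a standard form of identifiability; compare [16].

**LEMMA 2.1.** *The following hold.*

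*(i) If the $\theta_j$ are distinct and $\sum_jQ_j\phi_{\theta_j}=0$ for polynomials $Q_j$, then all $Q_j$ vanish. Hence, near the true parameters,*
$$\Big\|\sum_{j\le K_0}a_j\phi_{\theta_j}-f_0\Big\|_1\ge c\sum_j\big(|a_j-\pi_j^0|+|\theta_j-\theta_j^0|\big).$$

*(ii) Fix $m$. If a sequence of sums $\sum_{k\le m}a_k\phi_{\theta_k}$ with $a_k\ge0$ converges weakly to $f_0$, then $\sum_ka_k\delta_{\theta_k}$ converges weakly to $\sum_j\pi^0_j\delta_{\theta_j^0}$.*

*Proof.* (i) Along a generic ray, the ratio of any two of the Gaussians tends to $0$ or $\infty$ at least exponentially. So the dominant nonzero term cannot cancel. It follows that the derivative of the map from parameters to $L^1$ is injective at the truth, which gives the inequality.

(ii) Pass to a subsequence on which the $a_k$ converge. Components with positive limiting weight are tight, so their means and covariances converge along a further subsequence. The limiting covariances are nonsingular, since the limit has a density. Part (i) identifies the limit. □

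## 3 Cost formulation for mixture components

The function $g=\exp\langle\ln\phi_\theta\rangle_q$ is not a probability density. Since $\ln\phi_\theta$ is quadratic in $x$, we have $g=w\phi_{\bar\theta}$, where $\bar\Lambda=\langle\Lambda\rangle_q$ and $\bar\Lambda\bar\mu=\langle\Lambda\mu\rangle_q$. Integrating $\ln g$ against $\phi_{\bar\theta}$ gives
$$J\equiv\ln(1/w)=\langle\mathrm{KL}(\phi_{\bar\theta}\|\phi_\theta)\rangle_q>0.\tag{3.4}$$
If $g\equiv0$, we put $w=0$ and $\bar\theta=(0,\langle\Lambda\rangle_q)$. A diffuse $q$ loses mass, while a concentrated $q$ has a large divergence $D$. We add these two losses.

**DEFINITION 1.** *A component is a pair $(s,q)$, where $s=N\pi>0$. Its cost is $\chi=D+s(1-w)$.*

With $S=\sum_k\chi_k$, the objective splits into a gain and a cost:
$$F(\xi)\equiv\mathcal L(\xi)-\sum_{i\le N}\ln f_0(x_i)=\Gamma(G)-S,\qquad \Gamma(G)\equiv\sum_{i\le N}\ln\frac{G}{f_0}(x_i)-N\!\int(G-f_0).\tag{3.5}$$
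The gain $\Gamma$ is concave on nonnegative functions, and $\Gamma(f_0)=0$.

**LEMMA 3.1.** *Every component satisfies the following.*

*(i) $\|\bar\Lambda\|\le\langle\omega\rangle_q\le C(1+D)$.*

*(ii) $1-w\ge ce^{-2D}$, and $\chi\ge c_0\ln(1+s)$ for a constant $c_0>0$.*

*(iii) If $\bar\theta$ lies in a given compact set, then $\chi\ge\frac p2\ln s-C$, with $C$ depending on the set.*

*(iv) If $D\le M$, then $g(x)\le Ce^{-c|x|^2}$, with constants depending on $M$.*

*Proof.* (i) Apply (2.3) and (A2).

(ii), (iii) The case $w=0$ is immediate. Otherwise let $e^{t_j}$ be the eigenvalues of $\bar\Lambda^{-1}\Lambda$. Then
$$2\,\mathrm{KL}(\phi_{\bar\theta}\|\phi_\theta)=\sum_j(e^{t_j}-1-t_j)+(\mu-\bar\mu)^\top\Lambda(\mu-\bar\mu).$$
If this divergence is at most $r\le1$, then $|\ln\det\Lambda-\ln\det\bar\Lambda|\le C\sqrt r$. For $\bar\theta$ in a compact set, $\theta$ also lies in a compact set and $|\theta-\bar\theta|\le C\sqrt r$. By (A1), such $\theta$ have prior probability at most $Cr^a$, with $a=1/2$ in general and $a=p/2$ in the compact case. This bound is trivial for $r>1$. Now (2.3) and (3.4) give
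$$e^{-D}\le e\,\big\langle e^{-\mathrm{KL}(\phi_{\bar\theta}\|\phi_\theta)/J}\big\rangle_\Pi\le CJ^a.\tag{3.6}$$
Hence $1-w\ge ce^{-D/a}$ and $\chi\ge D+cse^{-D/a}$. Minimizing over $D$ proves (iii). For (ii), either $D\ge\frac14\ln(1+s)$, or $\chi\ge cs/\sqrt{1+s}\ge c\ln(1+s)$.

(iv) By (2.3), some compact set depending only on $M$ has $q$-probability at least $1/2$. Average $2\ln\phi_\theta(x)\le\operatorname{tr}\Lambda-(x-\mu)^\top\Lambda(x-\mu)$ over $q$, and use (i). □

## 4 Exact sparsity of the mixture weights

We show that redundant components cost more than they gain. Sample sizes are treated in blocks $n\le N\le2n$, with $n$ large. All $o(1)$ terms are uniform in $N$, $K$ and the state. Set
$$\gamma=\tfrac1{100}\min(\alpha,1/\alpha),\quad L=\ln n,\quad t=L^{\gamma/2},\quad b=L^{2\gamma},\quad\delta=L^{-3\gamma}.$$
A component is *cheap* if $\chi\le L^\gamma$, and *expensive* otherwise. Divide $\mathbb R^d$ into a bulk, a shell and a void:
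$$B=\{nf_0\ge e^b\},\qquad H=\{e^{-b}\le nf_0<e^b\},\qquad V=\{nf_0<e^{-b}\}.$$
Put $A=B\cup H$. The Gaussian tails of $f_0$ give $|x|^2\le CL$ on $A$, $|x|^2\ge cL$ outside $B$, and $n\int_Vf_0\le CL^{d/2}e^{-b}$.

### 4.1 Expensive components

We first replace Gaussians by polynomials, as in the entropy bounds of [6]. Let $T_\ell$ be the Taylor polynomial of degree $\ell$ of the exponential function.

**LEMMA 4.1.** *Let $R\ge1$ and $\ell=\lceil CRL\rceil$, with $C$ large. If $\|\Lambda\|\le R$, then on $A$ the density $\phi_\theta$ is uniformly within $n^{-4}$ of either $0$ or $T_\ell(\ln\phi_\theta)$.*

*Proof.* Suppose $\phi_\theta(x')>n^{-4}$ for some $x'\in A$. Then $-4L\le\ln\phi_\theta(\mu)\le\frac d2\ln R$ and $|\Lambda^{1/2}(x'-\mu)|^2\le8L+d\ln R$. Since $A$ has diameter $O(\sqrt L)$, we get $|\ln\phi_\theta|\le C'RL$ on $A$. The Taylor remainder is at most $2^{-\ell}e^{2C'RL}$. □

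Let $\mathcal G(m,R)$ consist of the functions $G\ge0$ with $\int G\le2$ that are within $4n^{-4}$ on $A$ of some $\sum_{k\le m}a_k\phi_{\theta_k}$, where $a_k\ge0$, $\sum_k a_k\le2$ and $\|\Lambda_k\|\le R$.

We use the Warren–Pollack–Roy bound [9, Theorem 6.2.1]: for $k\ge v\ge2$, any $k$ real polynomials of degree at most $\Delta$ in $v$ variables have at most $(50\Delta k/v)^v$ sign patterns.

**LEMMA 4.2.** *With probability at least $1-2e^{-t}$, none of $x_1,\dots,x_{2n}$ lies in $V$, and*
$$\Gamma(G)\le Cm(t+\ln R)-cn\|G-f_0\|_1^2\tag{4.7}$$
*for all $N$ in the block, all integers $R\ge L$ and $1\le m\le R$, and all $G\in\mathcal G(m,R)$.*

*Proof.* The void is empty with probability at least $1-e^{-t}$. Fix $m$ and $R$. By Lemma 4.1, each $G\in\mathcal G(m,R)$ satisfies $G\le P\le G+12n^{-4}$ on $A$, where
$$P=6n^{-4}+\sum_{k\le m}a_kT_\ell(Q_k)$$
and the $Q_k$ are quadratic polynomials. Put $u=(P/f_0-1)1_A\ge-1$. These functions lie in a fixed linear space $\mathcal V$ of dimension $M\le R^C$. They depend polynomially, with degree at most $\ell+1$, on $v=m(p+2)$ real parameters.

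Let $h(y)=y^2/(1+|y|)$, which is even and convex, and write $E$ for expectation under $f_0$. Define
$$\Phi_N(u)=\sum_{i\le N}2\ln\big(1+u(x_i)/2\big)-NEu.$$
If the void is empty, then $\Gamma(G)\le\Phi_N(u)-n\int_VG+1$. Also $\|G-f_0\|_1\le E|u|+\int_VG+1/n$. Since $E|u|\le4$, Jensen's inequality gives $(E|u|)^2\le5Eh(u)$. So it suffices to prove
$$\Phi_N(u)\le nr_0-nEh(u)/32,\qquad nr_0=C_1m(t+\ln R),\tag{4.8}$$
for a large constant $C_1$.

For $r=r_0,2r_0,4r_0,\dots$, let $\mathcal U_r$ contain those $u$ with $r/2<Eh(u)\le r$, dropping the lower bound when $r=r_0$. At most $CL$ of these classes are nonempty.

Choose $e_1,\dots,e_M$ in the symmetric convex body $\{u\in\mathcal V:Eh(u)\le r\}$ with maximal absolute determinant. By Cramer's rule, every element of the body has coordinates in $[-1,1]$ in this basis. Cut each coordinate at the multiples of $\zeta=e^{-t}R^{-10}M^{-2}$. By the sign pattern bound, $\mathcal U_r$ meets at most $\exp(Cm(t+\ln R))$ cells, with $C$ independent of $C_1$. Choose one representative $u_0\in\mathcal U_r$ in each.

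For $y\ge-1$ we have $\sqrt{1+y/2}\le1+y/4-h(y)/32$. Hence $\exp\{\Phi_N(u_0)/4+NEh(u_0)/32\}$ is a supermartingale in $N$. By Ville's inequality, all representatives satisfy
$$\Phi_N(u_0)\le-nEh(u_0)/8+nr/64$$
throughout the block, except with probability $e^{-t}R^{-10}$ if $C_1$ is large.

Now let $u$ share a cell with $u_0$, and put $e_*=\sum_j|e_j|$. Then $|u|,|u_0|\le e_*$ and $|u-u_0|\le\zeta e_*$. On $[-1,\infty)$, the derivative of $y-2\ln(1+y/2)$ is at most $\min(|y|,1)$ in absolute value. Moreover $e_*\min(e_*,1)\le2h(e_*)\le2M\sum_jh(e_j)$. Therefore
$$|\Phi_N(u)-\Phi_N(u_0)|\le\zeta\sum_j\max_{N\le2n}\Big|\sum_{i\le N}(e_j(x_i)-Ee_j)\Big|+2\zeta M\sum_j\sum_{i\le2n}h(e_j(x_i)).$$
Split $e_j$ at $|e_j|=1$. The small part has second moment at most $2r$, and the large part has absolute mean at most $2r$. By Doob's inequality and $nr\ge1$, the right side has expectation at most $C\zeta M^2nr$. It therefore exceeds $nr/64$ with probability at most $Ce^{-t}R^{-10}$.

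The two bounds give (4.8) on $\mathcal U_r$. Summed over $r$, $m$ and $R$, the exceptional probabilities total less than $e^{-t}$. □

### 4.2 Cheap components

The bound (4.7) is too coarse for cheap components. By Lemma 3.1, they satisfy
$$\|\bar\Lambda\|\le L,\qquad g\le L^{d/2},\qquad s\le e^{b/100}\chi.\tag{4.9}$$
In the bulk their contribution is almost deterministic.

**LEMMA 4.3.** *With probability at least $1-e^{-t}$, for all $N$ in the block and all $\theta$ with $\|\Lambda\|\le L$,*
$$\Big|\frac1N\sum_{i\le N}\frac{\phi_\theta1_B}{f_0}(x_i)-P_\theta(B)\Big|\le e^{-b/4}.$$

*Proof.* By Lemma 4.1, we may replace $\phi_\theta$, with error $O(n^{-3})$, by a polynomial of degree at most $CL^2$ and $L^2(B)$ norm at most $L^C$. The polynomials of this degree have an $L^2(B)$-orthonormal basis $(e_j)$ with at most $L^C$ elements. Each $e_j1_B/f_0$ has variance at most $ne^{-b}$. The Cauchy–Schwarz, Doob and Markov inequalities bound the exceptional probability by $L^{C}e^{-b/2}$. □

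In the shell, a component can profit from individual samples. We control this with the mass it wastes outside the bulk. Define
$$\tilde\chi=D+s\Big(1-\int_Bg\Big)=\chi+s\int_{B^c}g,\qquad \Psi(x)=\sup_{(s,q)\text{ cheap}}\frac{s\,g(x)}{e^{\tilde\chi}-1}.$$
Put $\rho=\Psi1_H/(nf_0)$ and $Y_N=\sum_{i\le N}\rho(x_i)$.

**LEMMA 4.4.** *There is a function $Z\ge0$ of $x_1,\dots,x_{2n}$ with the following properties.*

*(i) For every $N$ in the block, every $0<\kappa\le2/\delta$, and every finite family of cheap components, with $G_c=\sum_k\pi_kg_k$ and $\tilde S=\sum_k\tilde\chi_k$,*
$$\sum_{i\le N,\ x_i\in H}\ln\Big(1+\kappa\frac{G_c}{f_0}(x_i)\Big)\le\tilde S+\ln^+(\kappa Y_N+Z).$$

*(ii) $EY_{2n}\le L^{-1-\alpha/4}$ and $EZ\le L^{-3/2-\alpha/2}$.*

*Proof.* (i) Call $\theta$ *remote* if $(\mu^\top\Lambda\mu)^{1/2}>b^2$. Let $v_\theta=P_\theta(V)+e^{-b/8}$, multiplied by $e^b$ when $\theta$ is remote.

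For a cheap component put $v=1-\int_Bg+e^{-b/8}\le2$. By Lemma 3.1(i), remote parameters have $q$-probability at most $1/b$. Since $g\le\langle\phi_\theta\rangle_q$, Jensen's inequality gives $\exp\langle\ln v_\theta\rangle_q\le ev$. For a set $I$ of $r\ge1$ indices, (2.3) then yields
$$\prod_{i\in I}s\,g(x_i)\le e^D(esv)^r\Big\langle\prod_{i\in I}\frac{\phi_\theta(x_i)}{v_\theta}\Big\rangle_\Pi.$$
We have $(sv)^r\le2^rr!\min(s,1)e^{sv}$. Next, $D+sv\le\tilde\chi+1$ by (4.9). Finally, $\min(s,1)e^{\tilde\chi}\le C(e^{\tilde\chi}-1)$ by Lemma 3.1(ii). Thus, for a constant $C_2$,
$$\prod_{i\in I}\frac{\kappa sg1_H}{nf_0}(x_i)\le(e^{\tilde\chi}-1)z(I),\qquad z(I)\equiv r!\Big(\frac{C_2}{\delta n}\Big)^r\Big\langle\prod_{i\in I}\frac{\phi_\theta1_H}{v_\theta f_0}(x_i)\Big\rangle_\Pi.\tag{4.10}$$

Let $Z$ be the sum of $z(I_1)\cdots z(I_j)$ over all $j\ge1$ and all ordered tuples of disjoint nonempty subsets of $\{1,\dots,2n\}$ that have at least two elements in total.

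Expand the product $\prod_{x_i\in H}(1+\kappa\sum_k\pi_kg_k(x_i)/f_0(x_i))$, and group its terms by the set $\mathcal J$ of components that occur. By (4.10) and the definition of $\Psi$, the terms with a given nonempty $\mathcal J$ sum to at most $(\kappa Y_N+Z)\prod_{k\in\mathcal J}(e^{\tilde\chi_k}-1)$. The claim follows from
$$\sum_{\mathcal J}\prod_{k\in\mathcal J}(e^{\tilde\chi_k}-1)=e^{\tilde S}.$$

(ii) We bound $P_\theta(H)/v_\theta$. For remote $\theta$ it is at most $e^{-7b/8}$. For other $\theta$, let
$$H_\theta=\{x\in H:|\Lambda^{1/2}(x-\mu)|^2\le b\},$$
so that $P_\theta(H\setminus H_\theta)\le Ce^{-b/4}$. On $H_\theta$ we have $|\Lambda^{1/2}x|\le2b^2$. This has two consequences. First, $H_\theta$ is empty unless $\mathrm{eig}_{\min}\Lambda\le Cb^4/L$. Second, $\phi_\theta(e^yx)\ge\phi_\theta(x)/2$ for $x\in H_\theta$ and $0\le y\le b^{-3}$.

For large $|x|$ we have $x^\top\nabla\ln f_0(x)\le-c|x|^2$. Hence $e^yH\subset V$ for all $y\ge y_0\equiv Cb/L$. The dilates $e^{jy_0}H_\theta$, $j\ge1$, are therefore disjoint subsets of $V$. At least $cL/b^4$ of them have $P_\theta$-mass at least $P_\theta(H_\theta)/2$. So $P_\theta(H_\theta)\le Cb^4L^{-1}P_\theta(V)$. For every $\theta$ we obtain
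$$a_\theta\equiv\frac{2C_2P_\theta(H)}{\delta v_\theta}\le L^{-1+12\gamma}\,1\{\mathrm{eig}_{\min}\Lambda\le L^{-1+9\gamma}\}+e^{-b/9}.$$

Now $\sum_{|I|=r}Ez(I)\le\langle a_\theta^r\rangle_\Pi$. By (A3) and the choice of $\gamma$,
$$\sum_{|I|\ge1}Ez(I)\le L^{-1-\alpha/4},\qquad\sum_{|I|\ge2}Ez(I)=o(L^{-3/2-\alpha/2}).$$
The first bound controls $EY_{2n}$, since $\rho(x_i)\le z(\{i\})$. Disjoint sets give independent factors, so tuples with $j\ge2$ contribute at most $2L^{-2-\alpha/2}$ to $EZ$. □

### 4.3 Pruning the redundant components

Let $\mathcal E_n$ be the event that the conclusions of Lemmas 4.2 and 4.3 hold and $2Y_{2n}/\delta+Z\le e^t$. Then $\Pr(\mathcal E_n^c)\le4e^{-t}$.

As a *reference state*, take the weights $\pi^0$, and let $q_j$ be uniform on the ball of radius $n^{-1/2}$ about $\theta_j^0$ in the coordinates $(\Lambda\mu,\Lambda)$. Then $\bar\theta_j=\theta_j^0$, $D_j=\frac p2L+O(1)$, and $\ln w_j\ge-C/n$ by (3.4). So this state has $F\ge-\frac12K_0pL-C$. Call a state *competitive* if $F\ge-\frac12K_0pL-\sqrt L$.

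Put $\kappa_n=(1+4\delta)e^{12\delta b}$, which tends to $1$.

**LEMMA 4.5.** *On $\mathcal E_n$, every competitive state $\xi$ has $K_0$ main components such that:*

*(i) their weights and parameters $\bar\theta_j$ are within $n^{-1/2+o(1)}$ of the true ones, and the other components have total weight at most $n^{-1+o(1)}$;*

*(ii) if $\xi'$ is obtained by deleting the other components and renormalizing, and $S_*$ is the total cost of the deleted components, then*
$$\mathcal L(\xi)-\mathcal L(\xi')\le\ln^+(\kappa_nY_N+Z)-\delta S_*/2.\tag{4.11}$$

*Proof.* *Step 1: a bound for all states.* Put $S'=S+L^{4d}$. At most $S'^{\,1-1/(2d)}$ components cost more than $S'^{\,1/(2d)}$. By Lemmas 3.1(i) and 4.1, the others have polynomial approximations in a space of dimension at most $CS'^{\,1/2}L^d\le CS'^{\,3/4}$. By Carathéodory's theorem, a nonnegative combination of at most $CS'^{\,3/4}$ of them has the same total mass and the same approximating polynomial.

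Hence $G\in\mathcal G(m,R)$ with $m\le CS'^{\,1-1/(4d)}$ and $R=\lceil CS'\rceil$. Since $m(t+\ln R)=o(S')$, (4.7) gives
$$F\le\tfrac12L^{4d}-\tfrac12S-cn\|G-f_0\|_1^2.\tag{4.12}$$
A competitive state therefore has $S\le2L^{4d}$ and $\|G-f_0\|_1\le n^{-1/2+o(1)}$.

*Step 2: the cost of the expensive components.* Write $G=G_e+G_c$ and $S=S_e+S_c$ for the expensive and cheap parts. Then $\tilde S=S_c+N\int_{B^c}G_c$.

By (4.9) and Step 1, $nG_c\le e^{b/50}$. So $y_i\equiv(G_c1_B/f_0)(x_i)\le e^{-b/2}$. Lemma 4.3 and (4.9) give
$$\sum_{i\le N}(y_i+y_i^2)\le N\int_BG_c+\delta S_c.\tag{4.13}$$
For $0\le y\le e^{3b}-1$ we have $(1+y)^{1+4\delta}\le1+\kappa_ny$. Hence Lemma 4.4 gives, for $a\in\{1,1/\delta\}$,
$$T(a)\equiv\sum_{i\le N,\ x_i\in H}\ln\Big(1+a\frac{G_c}{f_0}(x_i)\Big)\le(1-2\delta)\big[\tilde S+\ln^+(a\kappa_nY_N+Z)\big].\tag{4.14}$$

Put $G'=\delta f_0+(1-\delta)G_e$ and $U=(1-\delta)G_c1_B$. Concavity of $\Gamma$ and $G'\ge\delta f_0$ give
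$$(1-\delta)\Gamma(G)\le\Gamma\big(G'+(1-\delta)G_c\big)\le\Gamma(G'+U)+T(1/\delta)-(1-\delta)N\int_{B^c}G_c.$$
By concavity again,
$$\Gamma(G'+U)\le2\Gamma\big((G'+f_0)/2\big)-\Gamma(f_0-U).$$
The function $(G'+f_0)/2$ is a sum of at most $K_0+S_eL^{-\gamma}$ Gaussians, with precisions at most $CL^{4d}$. By (4.7), its gain is at most $Ct+CL^{-\gamma/2}S_e$. By (4.13), $-\Gamma(f_0-U)\le\delta S_c$. Combining these bounds with (4.14),
$$\Gamma(G)\le S_c+CL^{-\gamma/2}S_e+Ct.$$
Since the state is competitive, $S_e\le(\frac12K_0p+o(1))L$.

*Step 3: proof of (i).* By Lemma 3.1(ii), each component with $s_k>\sqrt n$ costs at least $c_0L/2$. So there are boundedly many of them. By the same lemma, the others have total weight at most $CS/\sqrt n=o(1)$.

Apply Lemma 2.1(ii) to the components with $s_k>\sqrt n$. It shows that each of $K_0$ fixed disjoint compact neighborhoods of the $\theta_j^0$ contains some $\bar\theta_k$ with $\pi_k\ge c$. Choose one in each neighborhood as a main component.

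By Lemma 3.1(iii), each main component costs at least $\frac p2L-C$. By Step 2, every other component then costs $o(L)$, and so has $s_k\le n^{o(1)}\chi_k$. The sum $\sigma$ of these $s_k$ satisfies
$$\sigma\le n^{o(1)}S_*\le n^{o(1)}.$$
Write $G=G_0+G_*$, where $G_0$ is the main part. Then $\|G_0-f_0\|_1\le n^{-1/2+o(1)}$. Lemma 2.1 and $\pi_k(1-w_k)\le S/n$ prove (i). Since $|x|^2\le CL$ on $A$, we also get
$$|G_0/f_0-1|\le n^{-1/3}\quad\text{on }A.\tag{4.15}$$

*Step 4: proof of (ii).* Renormalizing multiplies $G_0$ by $(1-\sigma/N)^{-1}$. Also, $\sigma$ plus the sum of the deleted $D_k$ equals $N\int G_*+S_*$. By (4.15),
$$\mathcal L(\xi)-\mathcal L(\xi')\le(1+2n^{-1/3})\sum_{i\le N}\ln\Big(1+\frac{G_*}{f_0}(x_i)\Big)-N\int G_*-S_*.$$
Write $G_*=G_1+G_c$, where $G_1$ collects the expensive deleted components, of total cost $S_1$. By (4.7), $\Gamma(f_0+G_1)\le S_1/2$; this is trivial if there are none. Subadditivity of $\ln(1+y)$, together with (4.13) and (4.14), bounds the sum above by
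$$N\int G_1+\frac{S_1}2+\sum_iy_i+T(1)\le N\int G_*+(1-\delta)S_*+(1-2\delta)\ln^+(\kappa_nY_N+Z).$$
Finally, $N\int G_*\le\sigma$ and $2n^{-1/3}(\sigma+S_*)\le\delta S_*/2$. This proves (4.11). □

We can now state the sparsity guarantee.

**THEOREM 4.1.** *Assume (A1)–(A3). There are $\tau_0,\epsilon_0,c>0$, depending only on $f_0$ and $\Pi$, such that the following hold.*

*(i) Almost surely, for all large $N$ and simultaneously for all $K\ge K_0$, every global maximizer of (2.1) has exactly $K_0$ nonzero weights. After relabeling, $|\pi_j-\pi_j^0|+|\bar\theta_j-\theta_j^0|\le N^{-1/2+o(1)}$.*

*(ii) Almost surely, for all large $N$ and simultaneously for all $K\ge K_0$, $\tau\le\tau_0$ and $\epsilon\le\epsilon_0/K$, the objectives (2.1) and (2.2) have the same global maximizers.*

*(iii) Let $\tau\le\tau_0$ and $N^{-1/2}\le\epsilon\le\epsilon_0/K$. For large $N$, with probability at least $1-\exp(-(\ln N)^c)$, every global maximizer of (2.2) has exactly $K_0$ weights above $\epsilon$.*

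*Proof.* (i) Maximizers are competitive. On $\mathcal E_n\cap\{2Y_{2n}+Z\le1\}$, inequality (4.11) forces $S_*=0$ for every $N$ in the block. Every component has positive cost, so there are no redundant components. The complementary event has probability at most $4e^{-t}+3L^{-1-\alpha/4}$, which is summable along $n=2^j$. Apply the Borel–Cantelli lemma.

(ii), (iii) By Lemma 2.1(ii), there is $\epsilon_0\in(0,\frac12\min_j\pi_j^0)$ such that every nonnegative combination of fewer than $K_0$ Gaussians is at $L^1$ distance at least $2\epsilon_0$ from $f_0$. A state with fewer than $K_0$ weights above $\epsilon$ then has $\|G-f_0\|_1\ge\epsilon_0$. On $\mathcal E_n$, (4.12) gives $F\le-c_1N$ for such a state, with a constant $c_1>0$. For $\tau_0=c_1/(2K_0)$, it loses to the reference state in (2.2).

So the two sets of maximizers coincide whenever $\mathcal E_n$ holds and every maximizer of (2.1) has exactly $K_0$ weights above $\epsilon$. This is the case on the event used in (i). If $\epsilon\ge N^{-1/2}$, it is the case on all of $\mathcal E_n$, by Lemma 4.5(i). □

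## 5 Error probability for the Normal–Wishart prior

In this section $\Pi$ is Normal–Wishart and $\alpha=\nu-d+1$. The prior predictive density $f_\Pi=\langle\phi_\theta\rangle_\Pi$ is a multivariate $t$ density with $\alpha$ degrees of freedom. For unit vectors $u$ put
$$f_\infty(u)=\lim_{r\to\infty}r^{d+\alpha}f_\Pi(ru),\qquad Q(u)=\tfrac12\min_ju^\top\Lambda_j^0u,\qquad C_0=\frac12\int_{|u|=1}f_\infty(u)\,Q(u)^{\alpha/2}\,du.$$
Here $du$ is surface measure, or counting measure when $d=1$.

A second constant depends only on $d$, $\nu$ and $\beta$. Let $\Pi^*$ be the Normal–Wishart law with mean $0$, scale matrix $I$, and parameters $\beta+1$ and $\nu+1$. For $\Omega\subset\mathbb R^d$ define
$$\psi(\Omega)=\sup_q\frac{\exp\{-1-\mathrm{KL}(q\|\Pi^*)\}}{1-\int_\Omega\exp\langle\ln\phi_\theta(y)\rangle_q\,dy}.\tag{5.16}$$
Let $\psi_*=\psi(\Omega_*)$, where $\Omega_*$ is the slab
$$\Omega_*=\big\{y:-(\beta+2)<y_1\sqrt{\beta(\beta+1)}<\beta\big\}.$$

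**THEOREM 5.1.** *Let $K>K_0$ and $\epsilon=0$, and suppose that $\lambda=N\tau$ satisfies $0\le\lambda\le(\ln N)^{o(1)}$. Let $\hat K$ be the number of nonzero weights of any global maximizer of (2.2). Then $1/e\le\psi_*<\infty$ and, uniformly in $K$,*
$$\Pr(\hat K\ne K_0)=(1+o(1))\,\psi_*C_0\,e^{-\lambda}\,(\ln N)^{-(\nu-d+3)/2}.\tag{5.17}$$

Plain ARD is the case $\lambda=0$. For the common choice $\nu=d$, its error probability has order $(\ln N)^{-3/2}$ in every dimension. So the devices of [11] do help, although consistency does not need them. The penalty contributes the factor $e^{-\lambda}$. By Theorem 4.1(iii), a suitable threshold $\epsilon$ makes the error smaller than every power of $1/\ln N$.

The proof rests on the best gain available from one outlying sample.

**LEMMA 5.1.** *We have $1/e\le\psi_*<\infty$. For each small $\eta>0$, all large $n$ and all $x\in H$:*

*(i) $\Psi(x)\le(\psi_*+\eta)f_\Pi(x)$;*

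*(ii) some component satisfies $s\,g(x)e^{-\tilde\chi}\ge(\psi_*-\eta)f_\Pi(x)$, with $s$ and $\|\bar\Lambda\|$ bounded independently of $n$ and $x$.*

*Proof.* Let $\Pi_x$ be the posterior given the single sample $x$. Then $g(x)e^{-D}=f_\Pi(x)e^{-\mathrm{KL}(q\|\Pi_x)}$. The law $\Pi_x$ is Normal–Wishart with parameters $\beta+1$ and $\nu+1$, mean $\mu_x=(\beta\mu_0+x)/(\beta+1)$, and inverse scale matrix
$$W_0^{-1}+\tfrac\beta{\beta+1}(x-\mu_0)(x-\mu_0)^\top.$$
Factor this matrix as $M_xM_x^\top$, where the first column of $M_x$ is $\sqrt{\beta/(\beta+1)}\,x+O(1)$, and the other columns and $M_x^{-1}$ are bounded. Such a factor is obtained by diagonalizing after whitening with $W_0^{1/2}$.

The substitution $z=\mu_x+M_xy$ carries $\Pi_x$ to $\Pi^*$ and $B$ to a set $B_x$. Since $\max_sse^{-sv}=1/(ev)$,
$$\sup_{s,q}s\,g(x)e^{-\tilde\chi}=\psi(B_x)f_\Pi(x).\tag{5.18}$$

Take any sequence $n\to\infty$ with $x\in H$. For fixed $y$ we have $z=ax+O(1)$, where $a=(1+y_1\sqrt{\beta(\beta+1)})/(\beta+1)$. Because $\ln f_0(ru)=-Q(u)r^2+O(1+r)$, it follows that $\ln f_0(z)=-a^2L+o(L)$. Hence $1_{B_x}\to1_{\Omega_*}$ almost everywhere.

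We claim that $\psi(\Omega_n)\to\psi_*$ whenever $1_{\Omega_n}\to1_{\Omega_*}$ almost everywhere. For fixed $q$, the ratio in (5.16) converges by dominated convergence. This gives the lower limit. For the upper limit, take any sequence $q_n$ whose ratios are bounded away from zero.

Suppose that $\mathrm{KL}(q_n\|\Pi^*)\to\infty$ along a subsequence. Then the denominator $1-w_n+w_nP_{\bar\theta_n}(\Omega_n^c)$ tends to zero. So $J_n\to0$, and $\bar\theta_n$ leaves every compact set.

With respect to the affine invariant measure $(\det\Lambda)^{-d/2}d\mu\,d\Lambda$, the density of $\Pi^*$ is proportional to
$$(\det\Lambda)^{(\nu+1)/2}\exp\{-\tfrac12\operatorname{tr}\Lambda-\tfrac12(\beta+1)\mu^\top\Lambda\mu\},$$
which vanishes at infinity. For $r\le1$, the set $\{\theta:\mathrm{KL}(\phi_{\bar\theta_n}\|\phi_\theta)\le r\}$ has invariant measure at most $Cr^{p/2}$, and it leaves every compact set. The first inequality of (3.6), applied to $\Pi^*$, gives
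$$e^{-\mathrm{KL}(q_n\|\Pi^*)}\le o(J_n^{p/2})+e^{1-1/J_n}=o(1-w_n),$$
since $p\ge2$. The ratio then tends to zero, a contradiction.

So the divergences are bounded. By Lemma 3.1(ii) and (iv) for $\Pi^*$, the denominators are bounded below, and replacing $\Omega_n$ by $\Omega_*$ changes them by $o(1)$. This proves the claim. Taking $\Omega_n=\Omega_*$ shows that $\psi_*<\infty$, and $q=\Pi^*$ shows that $\psi_*\ge1/e$.

For (ii), transport a fixed nearly optimal $q$ for $\Omega_*$ back to the original coordinates, and take the optimal $s$.

For (i), fix a large $M$. If $\tilde\chi\ge M$, use (5.18) and $e^{\tilde\chi}-1\ge(1-e^{-M})e^{\tilde\chi}$. If $\tilde\chi<M$, Lemma 3.1(ii) and (iv) give $s\,g(x)/(e^{\tilde\chi}-1)\le Ce^{-c|x|^2}=o(f_\Pi(x))$. □

*Proof of Theorem 5.1.* Take $n=N$. We first show that, uniformly for $|\ln y|\le t$,
$$n\Pr\{x_1\in H,\ f_\Pi(x_1)>y\,nf_0(x_1)\}=(1+o(1))\,C_0\,y^{-1}L^{-1-\alpha/2}.\tag{5.19}$$
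Uniformly for $ru\in H$, we have $r\sim r_u\equiv\sqrt{L/Q(u)}$ and $-\partial_r\ln f_0(ru)\sim2Q(u)r_u$. The second relation holds because a true component with $\frac12u^\top\Lambda_j^0u=Q(u)+\Delta$ contributes a fraction at most $e^{-\Delta r^2+Cr}$ of $f_0(ru)$.

Substitute $z=nf_0(ru)$ along each ray. The measure $nf_0(ru)\,r^{d-1}dr$ becomes $(1+o(1))\,r_u^{d-2}dz/(2Q(u))$. The event becomes $e^{-b}\le z<(1+o(1))f_\infty(u)r_u^{-d-\alpha}/y$, and the lower endpoint is negligible. Integrating over $z$ and $u$ gives (5.19).

Since $\lambda=o(t)$, every maximizer of (2.2) is competitive, and $\Pr(\mathcal E_n^c)$ is negligible in (5.17). On $\mathcal E_n$ we have $\hat K\ge K_0$. Fix a small $\eta>0$.

*Upper bound.* If $\mathcal E_n$ holds and $\hat K>K_0$, pruning saves a penalty of at least $\lambda$. So (4.11) forces $\kappa_nY_n+Z>e^\lambda$. By Lemma 4.4(ii), the event $Z>\eta e^\lambda$ is negligible. Outside it, $Y_n>(1-2\eta)e^\lambda$. Then either
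$$\max_i\rho(x_i)>(1-3\eta)e^\lambda\qquad\text{or}\qquad\sum_{i\ne j}\rho(x_i)\rho(x_j)\ge\eta(1-2\eta)e^{2\lambda}.$$
The double sum has expectation at most $L^{-2-\alpha/2}$, so the second event is negligible. By Lemma 5.1(i) and (5.19), the first has probability at most
$$(1+o(1))\,\frac{\psi_*+\eta}{1-3\eta}\,C_0e^{-\lambda}L^{-1-\alpha/2}.$$

*Lower bound.* Suppose that $\mathcal E_n$ holds and some $x_i\in H$, $i\le n$, satisfies $(\psi_*-2\eta)f_\Pi(x_i)>e^\lambda nf_0(x_i)$. Suppose also that a maximizer has exactly $K_0$ components.

Add the component of Lemma 5.1(ii) for $x=x_i$, and multiply the old weights by $1-s/n$. The rescaling and the new divergence lower $\mathcal L$ by $s+D+o(1)$. By (4.15) and Lemma 4.3, the bulk samples raise it by $s\int_Bg+o(1)$. The sample $x_i$ raises it by at least $\ln\{s\,g(x_i)/(nf_0(x_i))\}-o(1)$, and the remaining terms are nonnegative. The total increase is at least
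$$\ln\frac{s\,g(x_i)e^{-\tilde\chi}}{nf_0(x_i)}-o(1)>\lambda.$$
This contradicts maximality, so $\hat K>K_0$.

By (5.19) and independence, such a sample exists with probability $(1+o(1))(\psi_*-2\eta)C_0e^{-\lambda}L^{-1-\alpha/2}$. Letting $\eta\to0$ in both bounds completes the proof. □

## 6 Comparison with the exact marginal likelihood

ARD was introduced to approximate the maximization of
$$\mathcal M(\pi)=\ln\Big\langle\prod_{i\le N}\sum_k\pi_k\phi_{\theta_k}(x_i)\Big\rangle_{\Pi^{\otimes K}}.$$
An intermediate criterion keeps the factors $q_k$ but sums over the labels exactly:
$$\mathcal C(\pi)=\sup_{q_1,\dots,q_K}\Big\{\Big\langle\sum_{i\le N}\ln\sum_k\pi_k\phi_{\theta_k}(x_i)\Big\rangle_{q_1\otimes\cdots\otimes q_K}-\sum_kD_k\Big\}.$$
Jensen's inequality gives $\sup_q\mathcal L\le\mathcal C\le\mathcal M$. Both of the more accurate criteria fail.

**THEOREM 6.1.** *Assume (A1)–(A3) and $K>K_0$, and fix a constant $\lambda\ge0$. The event*
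$$\sup_{\|\pi\|_0=K_0+1}\mathcal C(\pi)>\lambda+\sup_{\|\pi\|_0\le K_0}\mathcal M(\pi)\tag{6.20}$$
*has probability bounded away from zero for large $N$, and almost surely it occurs for infinitely many $N$. On this event, no maximizer of $\mathcal M-\lambda\|\pi\|_0$ or of $\mathcal C-\lambda\|\pi\|_0$ has exactly $K_0$ nonzero weights.*

*Proof.* Let $\vartheta$ collect the free weights and the parameters of a $K_0$-component mixture $f_\vartheta$. Let $l(\vartheta)$ be its log-likelihood, and put $\Delta_N=N^{-1/2}\nabla l(\vartheta_0)$.

By Lemma 2.1(i), the Fisher information is nonsingular. The derivatives of $\ln f_\vartheta$ are locally bounded by polynomials in $|x|$. So the uniform law of large numbers gives a neighborhood $\mathcal O$ of $\vartheta_0$ on which, with probability tending to one,
$$-CN|\vartheta-\vartheta_0|^2\le l(\vartheta)-l(\vartheta_0)-\sqrt N\Delta_N^\top(\vartheta-\vartheta_0)\le-cN|\vartheta-\vartheta_0|^2.\tag{6.21}$$
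Write $l_*=l(\vartheta_0)-\frac12K_0p\ln N$.

We first bound the right side of (6.20). Every weight vector of length $K_0$ is coordinatewise at most $1+K_0/N$ times a weight vector with denominator $N+K_0$. At a loss of $K_0$ in $\mathcal M$, we may restrict to this grid, which has polynomial size.

For $\vartheta$ outside the relabeled copies of $\mathcal O$, we use Schwartz's testing argument [13]. By Lemma 2.1(ii), finitely many bounded continuous functions separate all these $f_\vartheta$ from $f_0$ by a fixed margin. Hoeffding's inequality gives a test with uniformly exponentially small errors. On its acceptance region, the integral of $e^{l(\vartheta)-l(\vartheta_0)}$ over these parameters, summed over the grid, has exponentially small expectation. On the copies of $\mathcal O$ we integrate (6.21). With probability tending to one,
$$\sup_{\|\pi\|_0\le K_0}\mathcal M(\pi)\le l_*+C(1+|\Delta_N|^2).$$

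For the left side, take a small closed ball $U$ about $(0,2\sum_j\Lambda_j^0)$, and put $f_U=\langle\phi_\theta\rangle_{\Pi(\cdot\mid U)}$. The ratios $\phi_\theta/f_\vartheta$ are bounded for $\theta\in U$ and $\vartheta$ near $\vartheta_0$. If $U$ is small, Lemma 2.1(i) shows that $f_U$ lies outside the finite-dimensional span of quadratic polynomials times the $\phi_{\theta_j^0}$. Define
$$\zeta_N=N^{-1/2}\sum_{i\le N}\big(f_U(x_i)/f_0(x_i)-1\big).$$
Then $(\Delta_N,\zeta_N)$ converges in law to a nondegenerate Gaussian vector.

Take $\pi=((1-N^{-1/2})\pi^0,N^{-1/2})$. For $j\le K_0$, let $q_j$ be $\Pi$ conditioned on the ball of radius $N^{-1/2}$ about $\theta_j^0$, and let $q_{K_0+1}=\Pi(\cdot\mid U)$. The divergences total $\frac12K_0p\ln N+O(1)$. The log-likelihood equals
$$l(\vartheta)+\sum_{i\le N}\ln\Big(1+N^{-1/2}\big(\phi_\theta(x_i)/f_\vartheta(x_i)-1\big)\Big),$$
where $\vartheta$ has weights $\pi^0$ and $\theta\in U$. Use (6.21), the bound $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and $|\phi_\theta/f_\vartheta-\phi_\theta/f_0|\le CN^{-1/2}(1+|x|^2)$. With probability tending to one,
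$$\mathcal C(\pi)\ge l_*+\zeta_N-C(1+|\Delta_N|).$$

So, apart from an event of vanishing probability, (6.20) holds whenever $|\Delta_N|\le1$ and $\zeta_N>\lambda+4C$. This has positive limiting probability. The event that (6.20) occurs infinitely often thus has positive probability, and it is invariant under finite permutations of the samples. By the Hewitt–Savage law it has probability one. The last statement follows from $\mathcal C\le\mathcal M$. □

## 7 Conclusions

For data from a fixed finite Gaussian mixture and priors satisfying (A1)–(A3), the global maximizers of the ARD objective almost surely have exactly the right number of nonzero weights for all large $N$. The cause is the factorization between labels and parameters, which charges each component at least a multiple of $\ln(1+N\pi_k)$. Without that factorization, consistency is lost. For the Normal–Wishart prior, the leading errors come from single outliers and follow the law (5.17), which also measures the benefit of $\ell_0$ regularization. The results do not cover local maxima of the VB iteration, misspecified data, or the variant with point-estimated precision matrices used in the experiments of [11].

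## References

[1] H. Battey, P. McCullagh, and D. Xiang. Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162, 2024.

[2] C. M. Bishop. *Pattern Recognition and Machine Learning*. Springer, 2006.

[3] B.-E. Chérief-Abdellatif and P. Alquier. Consistency of variational Bayes inference for estimation and model selection in mixtures. *Electronic Journal of Statistics*, 12:2995–3035, 2018.

[4] A. Corduneanu and C. M. Bishop. Variational Bayesian model selection for mixture distributions. In *Artificial Intelligence and Statistics*, pages 27–34, 2001.

[5] E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59:1115–1128, 2013.

[6] S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29:1233–1263, 2001.

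[7] C. Keribin. Consistent estimation of the order of mixture models. *Sankhyā A*, 62:49–66, 2000.

[8] D. J. C. MacKay. Local minima, symmetry-breaking, and model pruning in variational free energy minimization. Technical note, University of Cambridge, 2001.

[9] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[10] T. M. Pham, D. Le, and N. Ho. Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309, 2026.

[11] D. T. Phan and T. Idé. $\ell_0$-regularized sparsity for probabilistic mixture models. In *SIAM International Conference on Data Mining*, 2019.

[12] J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, 73:689–710, 2011.

[13] L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.

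[14] C. Wang and Y. Yang. Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746, 2024.

[15] K. Watanabe and S. Watanabe. Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *Journal of Machine Learning Research*, 7:625–644, 2006.

[16] S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39:209–214, 1968.
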